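# SHARP RANK BOUNDS FOR SEMIDEFINITE PROGRAMS ON PLANAR GRAPHS AND GRIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for large semidefinite programs represent the primal matrix by a small number $k$ of columns. For the max-cut relaxation with arbitrary real weights, this restriction costs at most a fraction $O(1/k)$ of the total absolute edge weight, and on general graphs that order cannot be improved. We determine the worst-case loss, up to constant factors, for every minor-closed class of graphs and for grids of every fixed dimension $d\ge2$. It is of order $k^{-2}$ for planar graphs and for every proper minor-closed class containing them. On grids, toroidal or not, it is of order $k^{-2}$, $k^{-4/3}$, $1/(k\log k)$ and $1/k$ for $d=2$, $d=3$, $d=4$ and $d\ge5$, respectively.

The upper bound for an excluded minor follows from a completion theorem, and so it extends to arbitrary linear constraints with the same sparsity pattern. If a correlation matrix has smallest eigenvalue at least $\varepsilon$, its entries on the edges of a graph without a fixed minor are reproduced exactly by a correlation matrix of rank $O(\varepsilon^{-1/2})$. On two-dimensional grids with nonzero weights, every second-order stationary point of the rank $k$ problem satisfies the $O(k^{-2})$ bound.

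**Key words.** semidefinite programming, low rank solutions, spectral bundle method, Grothendieck inequality, matrix completion, planar graphs.

**AMS subject classifications.** 90C22, 15A83; Secondary 05C83, 90C06.

## 1. Introduction.

The spectral bundle method of Helmberg and Rendl [14] models a semidefinite program on a subspace of small dimension $k$. The factorization method of Burer and Monteiro [9] optimizes directly over matrices of rank at most $k$. In both cases $k$ governs the work and the storage per iteration. The bound of Barvinok [3] and Pataki [22] shows that about $\sqrt{2m}$ columns suffice for $m$ constraints, and in [14, Remark 4.5] it limits the bundle size needed without aggregation.

The experiments of [14] suggest that the sparsity pattern matters as well. When the number of nodes rose from 800 to 2000, the bundles for random graphs grew from 17–19 columns to 22–25. For toroidal grids they stayed at 15. This raises the question of how the graph determines the number of columns needed for a given accuracy.

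For the max-cut relaxation there is a general answer. Random projection to rank $k$ loses $O(1/k)$ of the total weight [7], and Mei, Misiakiewicz, Montanari and Oliveira [21] proved the same guarantee for all second-order stationary points. A loss of order $1/k$ in the optimal value does occur for dense costs [6, 7]. It also appears in recent work on dense random graphs [4] and on programs with further constraints [25]. At the other extreme, graphs of treewidth less than $k$ incur no loss [13, 16].

Planar graphs and grids lie between these cases, because their treewidth is unbounded. Briët, de Oliveira Filho and Vallentin [8] extended the Grothendieck constant of a graph [1] to rank $k$, with vector spin models as one motivation. Their bounds depend on the graph through the theta number of its complement, so they treat a lattice like any other bipartite graph. For $k=1$ the constant is known on graphs without a $K_5$ minor [15]. We are not aware of an earlier bound of smaller order than $1/k$, uniform in the number of nodes, for planar graphs or for grids of dimension at least two.

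In this paper we find the correct orders. Let $\delta_k$ be the largest loss caused by the restriction to rank $k$, relative to the total absolute weight, over all graphs in a class and all real weights. For a minor-closed class there are exactly three possibilities: $\delta_k$ vanishes for large $k$, or it is of order $k^{-2}$, or the class contains all graphs and it is of order $1/k$. For grids of fixed dimension $d$,

$$
\delta_k\asymp\begin{cases}k^{-2},& d=2,\\ k^{-4/3},& d=3,\\ 1/(k\log k),& d=4,\\ 1/k,& d\ge5.\end{cases}\tag{1.1}
$$

Thus accuracy $\varepsilon$ requires $\Theta(\varepsilon^{-1/2})$ columns on planar graphs in the worst case, against $\Theta(\varepsilon^{-1})$ on general graphs. The advantage of a lattice ends at dimension four, where only a logarithm remains.

The upper bounds reduce the rank on small pieces of the graph and blend the results with slowly varying coefficients. Cutting the graph into pieces of width $\ell$, as in Baker's method [2], would cost $1/\ell$. Blending costs $1/\ell^2$, as in the localization formula for Schrödinger operators [10]. In dimension four a single length scale gives no improvement over $1/k$. There we correct a random projection on logarithmically many scales and show that the corrections are nearly orthogonal.

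For the lower bounds we build cost matrices that carry vectors along electrical networks and require orthogonality where two networks meet. A trace norm inequality bounds the loss in terms of effective resistance. The planar construction adapts the crossover circuit made of additions [20], and the construction in dimensions three and five is a weighted mesh of trees [18].

Section 2 defines the loss and relates it to the semidefinite cutting plane model. The upper bounds are proved in §3. Section 4 contains the lower bounds and the two classification theorems. Stationary points on two-dimensional grids are treated in §5, and §6 lists open questions. An appendix collects the notation.

## 2. Low rank solutions and cutting plane models.

Let $G$ be a graph on $\{1,\dots,n\}$. A *cost matrix on $G$* is a symmetric matrix $C$ with $C_{ij}=0$ unless $ij$ is an edge. Put $\omega_i=\sum_j|C_{ij}|$ and $\|C\|_1=\sum_i\omega_i$. The rows of matrices $U,V$ are written as column vectors $u_i,v_i$. Define

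$$
\operatorname{opt}_k(C)=\max\{\langle C,VV^T\rangle:\ V\in\mathbb R^{n\times k},\ |v_i|=1\text{ for all }i\}.
$$

Then $\operatorname{opt}(C)=\operatorname{opt}_n(C)$ is the common value of

$$
\text{(P)}\quad\max\ \langle C,X\rangle\ \text{ s.t. }\operatorname{diag}(X)=e,\ X\succeq0,\qquad
\text{(D)}\quad\min\ e^Ty\ \text{ s.t. }Z=\operatorname{Diag}(y)-C\succeq0 .
$$

The quantity we study is

$$
\delta_k(G)=\max_{C\ne0}\frac{\operatorname{opt}(C)-\operatorname{opt}_k(C)}{\|C\|_1},\qquad \delta_k(\mathcal G)=\sup_{G\in\mathcal G}\delta_k(G),
$$

with $\delta_k(G)=0$ if $G$ has no edges. It does not increase when we pass to a subgraph. We write $a\lesssim b$ for $a\le cb$, where $c$ may depend on the class of graphs but not on $n$, $k$ or $C$.

To interpret $\delta_k$ in terms of [14], let $P$ have $k\le n$ orthonormal columns. The semidefinite cutting plane model for (D) without an aggregate matrix is

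$$
f_P(y)=n\lambda_{\max}\big(P^T(C-\operatorname{Diag}(y))P\big)+e^Ty .
$$

By the minimax theorem, $\inf_yf_P(y)$ is the best value of a feasible matrix of (P) with range in that of $P$, or $-\infty$ if there is none. Hence $\operatorname{opt}_k(C)=\max_P\inf_yf_P(y)$, and $\delta_k$ measures the error of the best such model with $k$ columns.

Both (P) and (D) are strictly feasible. Let $VV^T$ and $Z$ be optimal. Then $ZV=0$, so $y_i=\sum_jC_{ij}\langle v_i,v_j\rangle$. It follows that

$$
\sum_j|Z_{ij}|\le2\omega_i,\qquad 0\preceq Z\preceq2\operatorname{Diag}(\omega).\tag{2.1}
$$

For every $U$ with unit rows,

$$
\operatorname{opt}(C)-\langle C,UU^T\rangle=\langle U,ZU\rangle .\tag{2.2}
$$

The next estimate is a form of the localization formula [10]. Products of vectors indexed by the nodes are taken entrywise.

**LEMMA 2.1.** *Let $Z\psi=0$ and let $R$ be a set of nodes. Suppose $f\in\mathbb R^n$ changes by at most $\eta$ along edges inside $R$ and does not change along other edges. Then*

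$$
(f\psi)^TZ(f\psi)\le\frac{\eta^2}{2}\|\psi\|_R^2,\qquad\text{where }\ \|\psi\|_R^2=\sum_{i\in R}\omega_i\psi_i^2 .
$$

*Proof.* Since $\sum_{i,j}Z_{ij}f_i^2\psi_i\psi_j=0$, the left side equals $\frac12\sum_{i,j}C_{ij}(f_i-f_j)^2\psi_i\psi_j$. Now use $2|\psi_i\psi_j|\le\psi_i^2+\psi_j^2$. $\square$

Throughout, $\Gamma$ is a $k\times n$ matrix of independent centered Gaussians of variance $1/k$, and $N=\Gamma^T\Gamma-I$. For every fixed symmetric matrix $B$,

$$
\mathbb E\langle N,B\rangle^2=\tfrac2k\|B\|_F^2.\tag{2.3}
$$

We record the known general bound (cf. [7]) in our normalization.

**PROPOSITION 2.2.** *Every graph satisfies $\delta_k(G)\le4/k$.*

*Proof.* Put $u_i=\Gamma v_i/|\Gamma v_i|$. Because $ZV=0$, we may replace $U$ by $U-V\Gamma^T$ on the right of (2.2). By (2.1) the loss is at most

$$
2\sum_i\omega_i(1-|\Gamma v_i|)^2\le2\sum_i\omega_i(v_i^TNv_i)^2 .
$$

Take expectations and apply (2.3). $\square$

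**REMARK 2.3.** *The rank $k$ Grothendieck constant of [8] is $K(k,G)=\max_{C\neq 0}\operatorname{opt}(C)/\operatorname{opt}_k(C)$. If $G$ is $D$-degenerate, then*

$$
\delta_k(G)\le K(k,G)-1\le2D(D+1)^2\,\delta_k(G).
$$

*The first inequality holds because $\operatorname{opt}_k(C)\le\|C\|_1$. For the second, color $G$ with $D+1$ colors, take the two color classes joined by the most weight, and split the edges between them into $2D$ star forests. Choose signs that satisfy all edges of the heaviest forest, and flip each star and each remaining node independently at random. The stars are induced, so all other edges contribute zero on average. Hence $\operatorname{opt}_1(C)\ge\|C\|_1/(2D(D+1)^2)$. Grids of fixed dimension and proper minor-closed classes have bounded degeneracy, so our results also give the order of $K(k,\cdot)-1$ for them.*

## 3. Rank reduction.

### 3.1. Graphs with an excluded minor.

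For $0<\varepsilon<1$, let $r_\varepsilon(G)$ be the least $k$ such that for every $X\succeq0$ there is an $X'\succeq0$ of rank at most $k$ with

$$
X'_{ii}=X_{ii}\ \text{ for all nodes }i,\qquad X'_{ij}=(1-\varepsilon)X_{ij}\ \text{ for all edges }ij.\tag{3.1}
$$

If $k\ge r_\varepsilon(G)$, then $\delta_k(G)\le\varepsilon$.

Two families of vectors in $\mathbb R^k$ with equal Gram matrices differ by an orthogonal map. This has two consequences.

First, suppose a graph has a tree decomposition with bags of size at most $b$. Then any vectors on its nodes can be replaced by vectors in $\mathbb R^b$ with the same norms and the same inner products on edges. One realizes each bag in $\mathbb R^b$ and aligns the bags along the tree [13, 16].

Second, the property $r_\varepsilon\le k$ is preserved by *clique-sums*, that is, by identifying a clique of one graph with a clique of another and possibly deleting edges. Indeed, (3.1) prescribes the whole Gram matrix on the common clique, so the two realizations can be aligned.

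A *layering* assigns integers $L(i)$ to the nodes so that $|L(i)-L(j)|\le1$ on edges. A graph has *layered treewidth* at most $t$ if it has a layering and a tree decomposition in which every bag meets every layer in at most $t$ nodes. We use two published results.

- **(A)** Every graph of Euler genus $g$ has layered treewidth at most $2g+3$ [12].
- **(B)** For every graph $F$ there are $t$ and $a$ with the following property. Every graph without an $F$ minor is obtained by clique-sums from graphs that have layered treewidth at most $t$ after at most $a$ nodes are deleted. This is the structure theorem of [24] in the form provided by [12, 11].

**LEMMA 3.1.** *Let $t\ge2$ and $\ell=\lceil\frac\pi2\sqrt{t/\varepsilon}\,\rceil$. If $G$ has layered treewidth at most $t$, then $r_\varepsilon(G)\le4t\ell$. If this holds after the deletion of at most $a$ nodes, then $r_\varepsilon(G)\le4t\ell+2t+2a$.*

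*Proof.* Put $\alpha=\pi/(2\ell)$, so that $\alpha^2\le\varepsilon/t<1$. We first construct a correlation matrix $B$ that equals $1-\varepsilon$ on edges within a layer and $(1-\varepsilon)/\cos\alpha$ on edges between layers.

Each layer has treewidth less than $t$, so it has a proper coloring with $t$ colors. Represent the colors by the unit vectors of a regular simplex, using orthogonal spaces for different layers. The Gram matrix $B'$ of these vectors equals $-1/(t-1)$ on edges within layers and $0$ on the other edges. Let

$$
\eta=(1-\varepsilon)(1/\cos\alpha-1)\le\alpha^2\le\varepsilon/t .
$$

Then

$$
B=(1-\varepsilon+\eta)\,ee^T+(t-1)\eta\,B'+(\varepsilon-t\eta)\,I
$$

has the required properties.

Given $X\succeq0$, the entrywise product $Y=X\circ B$ is positive semidefinite. Put $\varphi_i=\cos(\alpha L(i))$ and $\varphi'_i=\sin(\alpha L(i))$. The function $\varphi$ vanishes on every $2\ell$th layer. Hence each component of the subgraph induced by its support has a tree decomposition with bags of size at most $2t\ell$. Choose vectors $u_i\in\mathbb R^{2t\ell}$ that reproduce $Y$ on the nodes and edges of this subgraph, and set $u_i=0$ elsewhere. Choose $u_i'$ for $\varphi'$ in the same way.

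On nodes and edges of $G$, the vectors $(\varphi_iu_i,\varphi'_iu'_i)\in\mathbb R^{4t\ell}$ have inner products

$$
(\varphi_i\varphi_j+\varphi'_i\varphi'_j)\,Y_{ij}=\cos\big(\alpha(L(i)-L(j))\big)\,B_{ij}X_{ij}.
$$

These are the values in (3.1).

For the second statement, write $X=VV^T$ and let $\Pi$ project onto the span of the vectors at the deleted nodes. Apply the first statement to the vectors $(I-\Pi)v_i$ on the remaining graph. Call the resulting vectors $w_i$, and set $w_i=0$ at deleted nodes. The graph $G$ has a proper coloring with $2t+a$ colors. Let $g_i\in\mathbb R^{2t+a}$ be the coordinate vector of the color of $i$. Then the vectors

$$
\big(\sqrt{1-\varepsilon}\,\Pi v_i,\ w_i,\ \sqrt\varepsilon\,|\Pi v_i|\,g_i\big)
$$

satisfy (3.1). $\square$

Combining the lemma with (A) and (B) gives the completion theorem.

**THEOREM 3.2.** *For every graph $F$ there is a constant $c_F$ such that $r_\varepsilon(G)\le c_F\,\varepsilon^{-1/2}$ for all $0<\varepsilon<1$ and all graphs $G$ without an $F$ minor. In particular $\delta_k(G)\lesssim k^{-2}$. For planar graphs, $r_\varepsilon(G)\le45\,\varepsilon^{-1/2}$.*

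**COROLLARY 3.3.** *Consider a semidefinite program with any number of linear constraints. Suppose the off-diagonal entries of its cost and constraint matrices are supported on one graph without an $F$ minor. If $X$ is feasible and $X\succeq\varepsilon\operatorname{Diag}(\operatorname{diag}X)$ with $0<\varepsilon<1$, then some feasible matrix of rank at most $c_F\,\varepsilon^{-1/2}$ has the same objective value.*

*Proof.* Apply (3.1) to $(X-\varepsilon\operatorname{Diag}(\operatorname{diag}X))/(1-\varepsilon)$. The result agrees with $X$ on the diagonal and on all edges. $\square$

### 3.2. Grids of dimension two and three.

Let $\mathcal T_d$ be the class of Cartesian products of $d$ graphs, each a path or a cycle. A *layout of load $\kappa$* in $\mathbb Z^d$ is a map $i\mapsto x(i)$ that sends at most $\kappa$ nodes to any site and sends adjacent nodes to equal or adjacent sites. By folding each cycle onto a path, every graph in $\mathcal T_d$ receives a layout of load $2^d$.

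**PROPOSITION 3.4.** *For fixed $d$ and $\kappa$, graphs with a layout of load $\kappa$ in $\mathbb Z^d$ satisfy $\delta_k(G)\lesssim k^{-4/d}$.*

*Proof.* Let $\ell\ge1$ be an integer and $\alpha=\pi/(2\ell)$. For $\sigma\in\{0,1\}^d$ put

$$
\varphi^\sigma_i=\prod_{c=1}^d\cos\big(\alpha x_c(i)-\sigma_c\pi/2\big).
$$

The sum $\sum_\sigma\varphi_i^\sigma\varphi_j^\sigma$ equals $1$ for $i=j$, and it equals $1$ or $\cos\alpha$ on edges.

Every component of the subgraph induced by the support of $\varphi^\sigma$ has $O(\ell^d)$ nodes and edges. By [3, 22], a system of $m$ linear equations with a positive semidefinite solution has one of rank at most $\sqrt{2m}$. So an optimal $X$ is reproduced on the nodes and edges of this subgraph by vectors $u_i^\sigma$ of dimension $O(\ell^{d/2})$.

The concatenations $(\varphi_i^\sigma u_i^\sigma)_\sigma$ are unit vectors of dimension $O(\ell^{d/2})$. They lose at most $(1-\cos\alpha)\|C\|_1\lesssim\ell^{-2}\|C\|_1$. For large $k$, take $\ell$ to be a small multiple of $k^{2/d}$. Bounded $k$ is covered by Proposition 2.2. $\square$

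### 3.3. Dimension four.

Here Propositions 2.2 and 3.4 both give $O(1/k)$. To gain a logarithm we return to the random projection. Its defect at node $i$ is $|\Gamma v_i|^2-1=v_i^TNv_i$. We remove this defect, to first order, by linear maps that vary slowly with $i$.

Fix a layout of load $\kappa$ in $\mathbb Z^4$ and optimal $V\in\mathbb R^{n\times n}$ and $Z$. The first lemma constructs the linear map on one patch.

**LEMMA 3.5.** *Let $S$ be a set of nodes, $\mathcal L=\operatorname{span}\{v_i:i\in S\}$ and $\omega(S)=\sum_{i\in S}\omega_i$. Let $N_{\mathcal L}$ be the compression of $N$ to $\mathcal L$. There are a deterministic orthonormal basis $b_1,\dots,b_n$ and a random matrix $A$ with range in $\mathcal L$ such that*

1. *$v_i^TAv_i=v_i^TNv_i$ for $i\in S$, and $\|A\|_F\le2\|N_{\mathcal L}\|_F$;*
2. *$\mathbb E(b^TAv)^2\le8/k$ for all fixed unit vectors $b,v$;*
3. *$\mathbb E\sum_{\alpha>m}\sum_{i\in S}\omega_i(b_\alpha^TAv_i)^2\le8|S|\,\omega(S)/(mk)$ for all integers $m\ge1$.*

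*Proof.* Let $b_\alpha$ be eigenvectors of $H=\sum_{i\in S}\omega_iv_iv_i^T$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, chosen so that an initial segment spans $\mathcal L$. Let $B$ be the orthogonal projection of $N$ onto $\operatorname{span}\{v_iv_i^T:i\in S\}$ in the Frobenius inner product. In the basis $b_\alpha$ define

$$
A_{\alpha\beta}=2B_{\alpha\beta}\ \ (\alpha<\beta),\qquad A_{\alpha\alpha}=B_{\alpha\alpha},\qquad A_{\alpha\beta}=0\ \ (\alpha>\beta).
$$

Then $A+A^T=2B$, and $B$ is also the projection of $N_{\mathcal L}$. This gives the first claim.

The linear map $N\mapsto A$ has norm at most $2$. Hence $b^TAv=\langle N,B'\rangle$ for a fixed symmetric $B'$ with $\|B'\|_F\le2$, and (2.3) gives the second claim.

Finally, for $\alpha>m$,

$$
\sum_{i\in S}\omega_i(b_\alpha^TAv_i)^2=\sum_{\beta\ge\alpha}\lambda_\beta A_{\alpha\beta}^2\le\frac{\omega(S)}m\sum_\beta A_{\alpha\beta}^2 .
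$$

By (2.3) we have $\mathbb E\|B\|_F^2\le2|S|/k$, and the third claim follows. $\square$

For a scale $s\in\{2,4,8,\dots\}$ and $z\in\mathbb Z^4$ put

$$
\chi_{s,z}(i)=\prod_{c=1}^4\max\{0,\,1-|x_c(i)/s-z_c|\}.
$$

For fixed $s$ these functions sum to one, and each changes by at most $1/s$ along an edge. Let $R_{s,z}$ and $S_{s,z}$ consist of the nodes with $\|x(i)-sz\|_\infty\le2s$ and $\|x(i)-sz\|_\infty\le4s$, respectively. At a fixed scale every node belongs to $O(1)$ of these sets.

Let $A_{s,z}$ be the matrix of Lemma 3.5 for $S_{s,z}$. We have $|S_{s,z}|\lesssim s^4$. Using claim 2 for $\alpha\le s^2$ and claim 3 for $\alpha>s^2$ gives

$$
\mathbb E\sum_z\sum_{i\in S_{s,z}}\omega_i|A_{s,z}v_i|^2\lesssim\frac{s^2}k\|C\|_1 .\tag{3.2}
$$

Define $W^s$ to be the matrix with rows $w_i^s=\sum_z\chi_{s,z}(i)A_{s,z}v_i$. By claim 1,

$$
\langle v_i,w_i^s\rangle=v_i^TNv_i\quad\text{for all }i\text{ and }s.\tag{3.3}
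$$

So every scale corrects the same defect. The next lemma shows that different scales are nearly orthogonal with respect to $Z$.

**LEMMA 3.6.** *For $s\le s'$ we have $\mathbb E|\langle W^s,ZW^{s'}\rangle|\lesssim\sqrt{s/s'}\,\|C\|_1/k$.*

*Proof.* Fix $z,z'$, and write $f=\chi_{s,z}$, $g=\chi_{s',z'}$ and $R=R_{s,z}$. We claim that for $\psi,\psi'\in\ker Z$,

$$
|(f\psi)^TZ(g\psi')|\le\frac5{ss'}\|\psi\|_R\|\psi'\|_R.\tag{3.4}
$$

The vector $Z(f\psi)$ is orthogonal to $\psi'$ and is supported where $\|x(i)-sz\|_\infty\le s$. Therefore $g$ may be replaced by $\tilde g=\theta\,(g-g_0)$. Here $g_0$ is the value of the formula for $g$ at the site $sz$, and

$$
\theta_i=\max\big\{0,\min\{1,\,2-\|x(i)-sz\|_\infty/s\}\big\}.
$$

On $R$ we have $|g-g_0|\le8s/s'$. So $\tilde g$ changes by at most $9/s'$ along edges inside $R$, and it vanishes at both ends of every other edge. The Cauchy–Schwarz inequality for $Z\succeq0$ and Lemma 2.1 now give (3.4).

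The left side of (3.4) is zero unless $\|sz-s'z'\|_\infty\le2s'$. Call such pairs $(z,z')$ *close*. Each $z$ is close to $O(1)$ points $z'$, and $R_{s,z}\subseteq S_{s',z'}$ for close pairs.

For a close pair, let $b_\alpha$ be the basis belonging to $S_{s,z}$ and set

$$
\psi_\alpha=(b_\alpha^TA_{s,z}v_i)_i,\qquad\psi'_\alpha=(b_\alpha^TA_{s',z'}v_i)_i .
$$

These are linear combinations of the columns of $V$, so they lie in $\ker Z$. By (3.4),

$$
|\langle W^s,ZW^{s'}\rangle|\le\frac5{ss'}\sum_{(z,z')\text{ close}}\ \sum_\alpha\|\psi_\alpha\|_{R_{s,z}}\|\psi'_\alpha\|_{R_{s,z}} .
$$

Split the inner sum at $m=ss'$. The table bounds the expected sums of squared norms over all close pairs, up to constants and in units of $\|C\|_1/k$.

| | $\psi_\alpha$ | $\psi'_\alpha$ |
|---|---|---|
| $\alpha\le m$ | $s^2$, by (3.2) | $m$, by claim 2 |
| $\alpha>m$ | $s^4/m$, by claim 3 | $(s')^2$, by (3.2) |

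For the last entry we use that, for fixed $z'$, the sets $R_{s,z}$ lie in $S_{s',z'}$ and have bounded overlap. Applying Cauchy–Schwarz to each row gives

$$
\mathbb E|\langle W^s,ZW^{s'}\rangle|\lesssim\frac{\|C\|_1}{k\,ss'}\Big(s\sqrt m+\frac{s^2s'}{\sqrt m}\Big)=2\sqrt{\frac s{s'}}\;\frac{\|C\|_1}k.\qquad\square
$$

**PROPOSITION 3.7.** *For fixed $\kappa$ and all $k\ge2$, graphs with a layout of load $\kappa$ in $\mathbb Z^4$ satisfy $\delta_k(G)\lesssim1/(k\log k)$.*

*Proof.* By Proposition 2.2 we may assume that $k$ is large. Let $J=\lfloor\frac1{48}\log_2k\rfloor$ and $W=\frac1J\sum_{j=1}^JW^{2^j}$. Summing Lemma 3.6 over all pairs of scales gives

$$
\mathbb E\langle W,ZW\rangle\lesssim\frac{\|C\|_1}{Jk}.\tag{3.5}
$$

Put $u_i'=\Gamma(v_i-\frac12w_i)$, and let $u_i$ be a unit vector nearest to $u_i'$.

To control the higher order terms, let $\mathcal L_i$ be the span of the $v_j$ with $\|x(j)-x(i)\|_\infty\le6\cdot2^J$, and put $\nu_i=\|N_{\mathcal L_i}\|_F$. If $j$ equals $i$ or is adjacent to it, then $w_j\in\mathcal L_i$ and $|w_j|\le2\nu_i$, by Lemma 3.5. Moreover $\dim\mathcal L_i\lesssim2^{4J}\le k^{1/12}$. In a fixed orthonormal basis, each entry of $N$ is an average of $k$ independent centered variables with bounded moments, so its $L^6$ norm is $O(k^{-1/2})$. By Minkowski's inequality,

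$$
(\mathbb E\nu_i^6)^{1/6}\lesssim k^{-1/2}\dim\mathcal L_i\lesssim k^{-5/12}.\tag{3.6}
$$

By (3.3), the first order terms in $|u_i'|^2$ cancel:

$$
|u'_i|^2-1=-v_i^TNw_i+\tfrac14|\Gamma w_i|^2 .
$$

Hence $|u_i-u_i'|\le3\nu_i^2+\nu_i^3$. From $ZV=0$ and (2.1) we obtain

$$
\langle U',ZU'\rangle=\tfrac14\sum_{i,j}Z_{ij}\,w_i^T(I+N)w_j\le\tfrac14\langle W,ZW\rangle+2\sum_i\omega_i\nu_i^3 .
$$

Again by (2.1),

$$
\langle U,ZU\rangle\le2\langle U',ZU'\rangle+4\sum_i\omega_i|u_i-u'_i|^2 .
$$

With (3.5) and (3.6) this yields $\mathbb E\langle U,ZU\rangle\lesssim\big(1/(Jk)+k^{-5/4}\big)\|C\|_1$. The result follows from (2.2). $\square$

## 4. Lower bounds.

Our instances are sums $Q(U)$ of squared norms of linear combinations of rows of $U$, arranged so that only inner products along edges survive the expansion. For unit rows we then have $Q(U)=\text{const}-\langle C,UU^T\rangle$ with a cost matrix $C$ on the graph. If $Q$ vanishes at some family of unit vectors, then $\operatorname{opt}(C)-\operatorname{opt}_k(C)$ is the minimum of $Q$ over unit vectors in $\mathbb R^k$.

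The basic term belongs to a square with opposite corners $u,w$ and remaining corners $m,c$:

$$
\Phi(u,w,m,c)=|\sqrt2\,m-u-w|^2+|\sqrt2\,c-u+w|^2 .
$$

The terms in $\langle u,w\rangle$ cancel, so $\Phi$ uses only the four sides. If $u$ and $w$ are orthonormal, then $\Phi$ vanishes at the unit vectors $m,c=(u\pm w)/\sqrt2$. Conversely, for unit vectors the identity $2\langle u,w\rangle=(|u+w|-\sqrt2)(|u+w|+\sqrt2)$ gives

$$
\langle u,w\rangle^2\le4\,\Phi(u,w,m,c).\tag{4.1}
$$

### 4.1. Wires.

A *wire* is a connected graph $T$ with edge conductances $\gamma_e>0$, a root $o$, and distinct terminals $t_1,\dots,t_p$. Let $\gamma(T)=\sum_e\gamma_e$. Let $\rho\ge1$ be an upper bound for the effective resistance between $o$ and any terminal. The energy of a vector valued function on $T$ is

$$
\mathcal E(u)=\sum_e\gamma_e|u(e^+)-u(e^-)|^2 .
$$

We use $p$ row copies and $p$ column copies of $T$. Terminal $t_b$ of row $a$ will meet terminal $t_a$ of column $b$.

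**LEMMA 4.1.** *Let $u_1,\dots,u_p,w_1,\dots,w_p$ map the nodes of $T$ to unit vectors in $\mathbb R^k$, where $k\le p/2$. Put $M_{ab}=\langle u_a(t_b),w_b(t_a)\rangle$. Then*

$$
E:=\sum_a\mathcal E(u_a)+\sum_b\mathcal E(w_b)+\|M-I\|_F^2\ \ge\ \frac p{49\rho}.
$$

*Proof.* Take the unit current flow from $o$ to $t_b$, and divide its value on each edge $e$ by $\sqrt{\gamma_e}$. This gives a vector $f_b$ with $|f_b|^2\le\rho$. Let $U_a$ be the matrix with columns $\sqrt{\gamma_e}\,(u_a(e^+)-u_a(e^-))$, and define $W_b$ from $w_b$ in the same way. Then $\|U_a\|_F^2=\mathcal E(u_a)$, $\|W_b\|_F^2=\mathcal E(w_b)$, and

$$
u_a(t_b)=u_a(o)+U_af_b,\qquad w_b(t_a)=w_b(o)+W_bf_a .
$$

Consequently $M=M^0+M^1+M^2+M^3$, where

$$
\begin{aligned}
M^0_{ab}&=\langle u_a(o),w_b(o)\rangle,& M^1_{ab}&=\langle U_a,\,w_b(o)f_b^T\rangle,\\
M^2_{ab}&=\langle u_a(o)f_a^T,\,W_b\rangle,& M^3_{ab}&=\sum_{r,e,e'}\big[U_a(r,e)f_a(e')\big]\big[W_b(r,e')f_b(e)\big].
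\end{aligned}
$$

A matrix with entries $\langle x_a,y_b\rangle$ has trace norm at most $(\sum_a|x_a|^2)^{1/2}(\sum_b|y_b|^2)^{1/2}$. Each of $M^1,M^2,M^3$ is displayed in this form. Hence

$$
\|M^1\|_*,\ \|M^2\|_*\le\sqrt{p\rho E},\qquad \|M^3\|_*\le\rho E .
$$

We also have $\|M-I\|_*\le\sqrt{pE}$. Since $M^0$ has rank at most $k$,

$$
p/2\le p-k\le\|I-M^0\|_*\le3\sqrt{p\rho E}+\rho E .
$$

This forces $\sqrt{\rho E/p}\ge1/7$. $\square$

### 4.2. The plane.

In the plane the wires must cross. Four copies of $\Phi$ around a common center make this possible.

**PROPOSITION 4.2.** *The $6k\times6k$ planar grid $G$ satisfies $\delta_k(G)\gtrsim k^{-2}$.*

*Proof.* Let $p=2k$ and divide the grid into $3\times3$ blocks, indexed by block row $a$ and block column $b$. Within a block, call the vector at the center $m$. Call those at the left and right midpoints $u,u'$, and those at the bottom and top midpoints $w,w'$. Let $Q$ be the sum of the following terms.

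- In a block with $a\ne b$, each of the four unit squares contributes $\Phi(\bar u,\bar w,m,c)$. Here $\bar u\in\{u,u'\}$, $\bar w\in\{w,w'\}$, and $c$ is the vector at the corner of the block between them.
- A block with $a=b$ contributes the squared distances from $m$ to the four midpoints.
- Two neighboring blocks contribute the squared distance between their adjacent midpoints.

Then $\|C\|_1\lesssim p^2$. Let $e_1,\dots,e_p$ be orthonormal. Setting $u=u'=e_a$ and $w=w'=e_b$ in block $(a,b)$, and choosing centers and corners accordingly, gives $Q=0$.

Now take unit vectors in $\mathbb R^k$, and let $Q_{ab}$ be the contribution of block $(a,b)$. For $a\ne b$ we have

$$
u-u'=(\sqrt2m-u'-w)-(\sqrt2m-u-w).
$$

So $|u-u'|^2\le2Q_{ab}$, and likewise $|w-w'|^2\le2Q_{ab}$. By (4.1), $\langle u,w\rangle^2\le4Q_{ab}$. For $a=b$ the first two bounds still hold, and $(1-\langle u,w\rangle)^2\le|u-w|^2\le2Q_{aa}$.

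Apply Lemma 4.1 to the path $t_1,\dots,t_p$ with unit conductances, $o=t_1$ and $\rho=p$. Let $u_a(t_b)$ and $w_b(t_a)$ be the vectors $u$ and $w$ of block $(a,b)$. The bounds above show that $E\lesssim Q$. Hence $Q\gtrsim1$, and the relative loss is $\gtrsim p^{-2}$. $\square$

### 4.3. Higher dimensions.

For $d\ge3$ wires can pass one another, so a layout of bounded load is enough.

**LEMMA 4.3.** *Fix $d\ge3$ and $\kappa\ge2$. Let $T$ be a wire with $\gamma(T)\ge p$. Suppose the disjoint union of its $p$ row copies and $p$ column copies has a layout of load $\kappa$ in $\mathbb Z^d$. Suppose also that terminal $t_b$ of row $a$ and terminal $t_a$ of column $b$ share a site $\pi(a,b)$, with $\pi$ injective. Then for $k\le p/2$ some box $G$ in $\mathbb Z^d$ satisfies*

$$
\delta_k(G)\gtrsim\frac1{\rho\,\gamma(T)} .
$$

*Proof.* We first enlarge the lattice to separate nodes that share a site. Place $\kappa$ disjoint closed axis-parallel cubes with rational corners in $(0,1)^d$, and repeat them periodically. Join any two cubes in equal or adjacent cells by a polygonal arc, again periodically. Join cubes 1 and 2 of each cell by one extra arc that has a bend.

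There are finitely many arcs modulo $\mathbb Z^d$, and $d\ge3$. So the arcs can be chosen simple and pairwise disjoint, meeting the cubes only at their ends, with axis-parallel pieces and rational corners. Scale the picture by three times a common denominator. Divide the lattice points of each arc between its two cubes by cutting it once. Cut each extra arc at a bend, and leave the bend point unassigned.

We obtain disjoint connected sets $B(x,j)\subset\mathbb Z^d$, for $x\in\mathbb Z^d$ and $j\le\kappa$, whose size is bounded in terms of $d$ and $\kappa$. Two of them are joined by a lattice edge whenever their sites $x$ are equal or adjacent. At each chosen bend there is a unit square with opposite corners in $B(x,1)$ and $B(x,2)$, whose other two corners are unassigned. These squares are disjoint. Choose a representative point in every set, using the corners of the squares for $j=1,2$.

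Give each node laid out at $x$ its own set $B(x,j)$. At $\pi(a,b)$, give $j=1$ to the row terminal and $j=2$ to the column terminal. Define $Q$ as follows.

- For each edge $e$ of each copy of $T$, join the representatives of its ends by a lattice path inside their two sets. Add $\gamma_e$ times the squared difference along every edge of this path.
- On the square at $\pi(a,b)$, add $\Phi(u,w,m,c)$ if $a\ne b$, and $|u-m|^2+|m-w|^2$ if $a=b$. Here $u,w$ are the vectors at the two representatives.

Assigning $e_a$ to all sets of row $a$ and $e_b$ to all sets of column $b$ extends to a zero of $Q$. The paths have bounded length, so $\|C\|_1\lesssim p\gamma(T)+p^2\lesssim p\gamma(T)$.

For unit vectors in $\mathbb R^k$, apply Lemma 4.1 to the values at the representatives. Cauchy–Schwarz along the paths and (4.1) give $E\lesssim Q$. Therefore $Q\gtrsim p/\rho$, and the claim follows. $\square$

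**PROPOSITION 4.4.** *For every $k\ge2$ there are boxes in $\mathbb Z^3$, $\mathbb Z^4$ and $\mathbb Z^5$ with $\delta_k\gtrsim k^{-4/3}$, $\delta_k\gtrsim1/(k\log k)$ and $\delta_k\gtrsim1/k$, respectively.*

*Proof.* In each construction we take the smallest admissible $p\ge2k$, so that $p\asymp k$.

*Dimension four.* Let $T$ be a square grid with $p$ nodes, all of them terminals, and with unit conductances. Identify the indices $a,b$ with nodes of $T$. Send node $t$ of row $a$ to $(a,t)\in\mathbb Z^2\times\mathbb Z^2$, and node $t$ of column $b$ to $(t,b)$. The load is two and $p\le\gamma(T)\le2p$. Effective resistances in a square grid are $O(\log p)$ [19, Chapter 2]. Lemma 4.3 gives the claim.

*Dimensions three and five.* Let $q=2^d$ and $p=q^h$. Index rows and columns by strings $a,b\in\mathbb Z_q^h$. Start from the complete $q$-ary tree whose nodes at height $j$ are the strings $(b_{j+1},\dots,b_h)$. Its leaves are the terminals. To obtain $T$, replace each edge between heights $j$ and $j+1$ by a path of $\ell_j=d\,4^{j+1}$ edges of conductance $q^{j/2}$. Then

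$$
\rho=\sum_{j=0}^{h-1}\ell_jq^{-j/2}\asymp\sum_{j=0}^{h-1}2^{(2-d/2)j},\qquad\gamma(T)=\sum_{j=0}^{h-1}q^{h-j}\ell_jq^{j/2}=p\rho .
$$

Thus $\rho\,\gamma(T)\asymp p^{4/3}$ for $d=3$, and $\rho\,\gamma(T)\asymp p$ for $d=5$. It remains to find a layout of bounded load.

Let $\Lambda$ be the set of points in $\{0,1,2,3\}^d$ whose coordinate sum is divisible by four. Deleting any one coordinate is injective on $\Lambda$. Since $|\Lambda|=4^{d-1}\ge2q$, there is a bijection $\sigma:\mathbb Z_q^2\to\{0,1,2,3\}^d$ that sends all pairs $(\alpha,\alpha)$ and $(\alpha,\alpha+1)$ into $\Lambda$. Put

$$
\pi(a,b)=\sum_{i=1}^h4^{i-1}\sigma(a_i,b_i).
$$

For any site, call the coefficient of $4^{i-1}$ in its coordinatewise base four expansion its $i$th *digit*.

In row $a$, place the tree node $(b_{j+1},\dots,b_h)$ at the site whose digits are

$$
\sigma(a_i,a_i)\ \ (i<j),\qquad\sigma(a_j,a_j+1)\ \ (i=j),\qquad\sigma(a_i,b_i)\ \ (i>j).
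$$

For a leaf this is $\pi(a,b)$. Route the edge from this node to its parent in two stages. First change digit $j+1$ to $\sigma(a_{j+1},a_{j+1}+1)$. Then, if $j\ge1$, change digit $j$ to $\sigma(a_j,a_j)$. In each stage, adjust one coordinate at a time along a straight segment.

The route has length at most $\ell_j$, and at least $4^{j-1}$ if $j\ge1$. Hence the $\ell_j+1$ nodes of the corresponding path of $T$ can be spread along it with $O(1)$ nodes per site.

We now bound the number of routes that contain a given site $x$ on a segment parallel to a given axis $c$. Delete coordinate $c$ from the digits of $x$, and consider a route starting at height $j\ge1$. The shortened digits $1,\dots,j-1$ come from $\sigma(a_i,a_i)$. In the first stage digit $j$, and in the second stage digit $j+1$, comes from a point $\sigma(\alpha,\alpha+1)$. So the first shortened digit that does not come from any $\sigma(\alpha,\alpha)$ has index $j$ or $j+1$. Allowing for $j=0$, this leaves at most three values of $j$.

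For each such $j$, the shortened digits determine $a_i$ for $i<j$. The digits above $j+1$ are constant along the route and determine $a_i,b_i$ for $i>j+1$. At most $q^3$ routes remain. The row copies therefore have bounded load.

The column copies are laid out symmetrically, with digits $\sigma(b_i,b_i)$ for $i<j$ and $\sigma(b_j-1,b_j)$ for $i=j$. The same count applies, and Lemma 4.3 completes the proof. $\square$

The upper and lower bounds now match.

**THEOREM 4.5.** *For each fixed $d\ge2$ and all $k\ge2$, the loss $\delta_k(\mathcal T_d)$ has the order given in (1.1), with constants depending only on $d$. The same holds for the subclass of boxes and for the subclass of toroidal grids.*

*Proof.* The upper bounds are Propositions 3.4, 3.7 and 2.2. The lower bounds are Propositions 4.2 and 4.4. They carry over to toroidal grids and to $d>5$, because a box is a subgraph of a toroidal grid and of a box of any higher dimension. $\square$

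**THEOREM 4.6.** *Let $\mathcal G$ be a minor-closed class of graphs.*

1. *If $\mathcal G$ omits a planar graph, then $\delta_k(\mathcal G)=0$ for all large $k$.*
2. *If $\mathcal G$ contains all planar graphs but not all graphs, then $\delta_k(\mathcal G)\asymp k^{-2}$ and $\sup_{G\in\mathcal G}r_\varepsilon(G)\asymp\varepsilon^{-1/2}$.*
3. *If $\mathcal G$ contains all graphs, then $\delta_k(\mathcal G)\asymp1/k$.*

*Proof.* In the first case $\mathcal G$ has bounded treewidth [23], and the realization along a tree decomposition in §3.1 applies. The second case follows from Theorem 3.2 and Proposition 4.2, since $k\ge r_\varepsilon(G)$ implies $\delta_k(G)\le\varepsilon$. The third follows from Propositions 2.2 and 4.4. $\square$

## 5. Stationary points on toroidal grids.

The preceding bounds concern the best matrix of rank $k$, whereas a local method may stop at a different one. On two-dimensional grids with nonzero weights, the same order of accuracy holds for all second-order stationary points. This class includes the toroidal $\pm1$ instances of [14].

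Let $V\in\mathbb R^{n\times k}$ have unit rows. In this section put $y=\operatorname{diag}(CVV^T)$ and $Z=\operatorname{Diag}(y)-C$. We call $V$ *second-order stationary* if

$$
ZV=0,\qquad\langle U,ZU\rangle\ge0\ \text{ whenever }\langle u_i,v_i\rangle=0\text{ for all }i.\tag{5.1}
$$

Every local maximizer satisfies (5.1). It is known that (5.1) implies $Z\succeq0$ when $V$ is rank deficient; see [5]. On a grid, the equation $ZV=0$ forces rank deficiency on every small box. By a box we mean here a product of two sets of consecutive nodes of the factors.

**LEMMA 5.1.** *Let $G\in\mathcal T_2$, let $C$ be nonzero on every edge, and let $V$ satisfy (5.1) with $k\ge2$. Put $\ell=\lceil k/4\rceil$. Then the principal submatrix of $Z$ on any box with at most $\ell$ nodes per side is positive semidefinite.*

*Proof.* The equation $ZV=0$ at a node expresses the vector at its right neighbor as a linear combination of the vectors at the node and at its other neighbors. Proceeding from left to right, all vectors in the box lie in the span of those in its first two columns and its top and bottom rows. There are at most $\max\{1,4\ell-4\}<k$ of these.

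Hence some unit vector $g\in\mathbb R^k$ is orthogonal to all vectors in the box. For $\psi$ supported on the box, $U=\psi g^T$ is admissible in (5.1). Therefore $\psi^TZ\psi\ge0$. $\square$

**THEOREM 5.2.** *Let $G\in\mathcal T_2$, let $C$ be nonzero on every edge, and let $k\ge2$. If $V\in\mathbb R^{n\times k}$ is second-order stationary, then $y+80k^{-2}\omega$ is feasible for (D). Consequently*

$$
\operatorname{opt}(C)-\langle C,VV^T\rangle\le\frac{80}{k^2}\|C\|_1 .
$$

*Proof.* Let $\ell$ be as in Lemma 5.1. Take the function that equals $\sin(\pi t/(\ell+1))$ for $t=1,\dots,\ell$ and is zero elsewhere, and normalize it to have Euclidean norm one. On a factor of $G$ with more than $\ell$ nodes, use all its translates, restricted to the factor if that is a path. On a factor with at most $\ell$ nodes, use the single constant function $1$.

Let $f_\nu$ run through the products of these functions, one from each factor, and put $B=\sum_\nu f_\nu f_\nu^T$. Then $B_{ii}=1$, and on edges $B_{ij}$ equals $1$ or $\cos(\pi/(\ell+1))$. Each $f_\nu$ is supported on a box to which Lemma 5.1 applies, so

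$$
Z\circ B=\sum_\nu\operatorname{Diag}(f_\nu)\,Z\operatorname{Diag}(f_\nu)\succeq0 .
$$

The matrix $Z-Z\circ B$ has zero diagonal. Its absolute row sums are at most

$$
\Big(1-\cos\frac\pi{\ell+1}\Big)\omega_i\le\frac{8\pi^2}{k^2}\,\omega_i\le\frac{80}{k^2}\,\omega_i .
$$

Thus $Z+80k^{-2}\operatorname{Diag}(\omega)\succeq0$. Since $e^Ty=\langle C,VV^T\rangle$, weak duality finishes the proof. $\square$

**REMARK 5.3.** *The order $k^{-2}$ is optimal in Theorem 5.2. Perturb the weights of Proposition 4.2 slightly so that none is zero, and let $V$ be a global maximizer for rank $k$.*

## 6. Conclusions and extensions.

We have determined, up to constants, how the worst-case accuracy of rank $k$ solutions of (P) depends on $k$ for all minor-closed classes and for grids of every fixed dimension $d\ge2$. Equivalently, this is the accuracy of the best semidefinite cutting plane model with $k$ columns and no aggregate matrix.

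The results have three limitations. First, they do not say that the spectral bundle method finds the best subspace. Our only guarantee for points that a local method can reach is Theorem 5.2, and we do not know to which other planar graphs it extends. Second, the constants are not optimized, and they are too large to predict the bundle sizes observed in [14]. Third, the lower bounds use specially designed weights. For random weights on a torus, numerical work suggests that the rank of the exact optimum grows like a power of $n$ [17]. We do not prove this, and the loss at rank $k$ may be of smaller order for such weights than in (1.1).

## Appendix. Notation.

| Symbol | Meaning |
|---|---|
| $e$ | vector of all ones (in §4 also an edge of a wire) |
| $\langle A,B\rangle$, $A\circ B$ | trace inner product, entrywise product |
| $\lVert A\rVert_F$, $\lVert A\rVert_*$ | Frobenius norm, sum of singular values |
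| $\lVert C\rVert_1$, $\omega_i$ | sum of absolute entries of $C$, and of its $i$th row |
| $\operatorname{diag}(A)$, $\operatorname{Diag}(v)$ | diagonal of $A$, diagonal matrix formed from $v$ |
| $\delta_k$, $r_\varepsilon$ | worst-case loss (§2), completion rank (§3.1) |
| $\mathcal T_d$ | products of $d$ paths or cycles |
| $a\asymp b$ | $a\lesssim b$ and $b\lesssim a$ |
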